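\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}

\title{A Short Proof that Sufficient Deductions Discourage\\ Pool Block Withholding Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bitcoin mining pool can attack a rival by sending it miners who draw a share of its reward but withhold every block they find. Chen, Li, Shan, Sun and Zhang studied a game in which each pool defends itself by deducting part of its reward for the successful miner. Their main theorem concerns two pools that together hold less than a third of the mining power. It states that if each pool deducts a fraction at least equal to its rival's share of the power, then no-pool-attacks is the unique Nash equilibrium.

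In this work, we replace their nine-case analysis by a few lines, which compare the pools' total utility with what each could obtain by ceasing to attack. The bound of one third turns out to be unnecessary. With one more estimate, the argument covers any number of pools: no-pool-attacks is the unique Nash equilibrium if and only if every pool deducts a fraction at least equal to its largest rival's share of the power.

\medskip\noindent\textbf{Keywords:} Bitcoin, mining pool, block withholding, Nash equilibrium.
\end{abstract}

\section{Introduction}

Bitcoin \cite{Nakamoto} pays a reward for each block appended to its ledger, and a \emph{miner} finds the next block with probability proportional to her computing power. Since a small miner may wait years for a success, miners form \emph{mining pools} and share their income. A pool pays its members for their measured effort, so a member who discards the blocks she finds is paid all the same \cite{Rosenfeld}.

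A pool manager can exploit this by placing some of her own miners in a rival pool. This is the \emph{pool block withholding attack (PBW attack)}. Eyal \cite{Eyal} showed that when rewards are shared proportionally, no-pool-attacks is not a Nash equilibrium.

Chen, Li, Shan, Sun and Zhang \cite{CLSSZ} introduced the \emph{discouraging pool block withholding game (DPBW game)}. Here pool $i$ shares only a fraction $\alpha_i$ of its reward proportionally, and the rest goes to the successful miner. Let $m_i$ be the power of pool $i$ and $m$ the power of the whole system. Their main result \cite[Theorem~2]{CLSSZ} is that no-pool-attacks is the unique Nash equilibrium for two pools, provided that
\[
\alpha_1\le 1-\frac{m_2}{m},\qquad \alpha_2\le 1-\frac{m_1}{m},\qquad m>3(m_1+m_2).
\]
Their proof solves for the rewards in closed form, sorts the possible equilibria into nine types, and excludes eight of them, mainly through the signs of several large polynomials. They leave the case of more than two pools open. This suggests the following question.

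\begin{quote}
\em Is there a simple reason for the uniqueness, one that does not depend on the sizes or the number of the pools?
\end{quote}

\subsection{Main Contributions}

We give such a reason. Take any profile with an attack, and ask each manager what she would earn if she alone stopped attacking. When the deductions are large enough, the answers add up to more than the pools actually earn. Hence some manager wants to stop. Our results are as follows.

\begin{itemize}
\item We give a short, self-contained proof of the two-pool theorem, under the same bounds on $\alpha_1,\alpha_2$ and without the assumption $m>3(m_1+m_2)$ (Theorem~\ref{thm:two}). We do not solve the reward equations, take derivatives or classify best responses. Existence and uniqueness follow from one inequality.

\item For any $n\ge2$ pools, we show that no-pool-attacks is the unique Nash equilibrium if and only if $\alpha_j\le 1-m_i/m$ for all $i\ne j$ (Theorem~\ref{thm:many}). This answers the open problem of \cite[Section~5]{CLSSZ} by determining exactly which deductions suffice. The two-pool proof does not depend on this extension.
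\end{itemize}

\subsection{Related Works}

The closest work is \cite{CLSSZ}, to which the model and the two-pool theorem are due. It also shows that no-pool-attacks is an equilibrium for any number of pools if every $\alpha_j$ is at most $1-\max_i m_i/m$. Our theorem numbers and comparisons refer to its arXiv version, and we know of no other approach to its uniqueness theorem.

A bonus for the successful miner was considered earlier by Eyal \cite{Eyal}, Luu et al.\ \cite{Luu}, and Bag and Sakurai \cite{BS}. Kwon et al.\ \cite{Kwon} give a condition under which such a bonus deters a single attacker. For two pools without deductions, Alkalay-Houlihan and Shah \cite{AS} proved that a pure equilibrium exists. Wang and Chen \cite{WC} proved that it is unique by analyzing the first-order conditions. They also compare a strategy with honest mining, in order to rule out attacks that use a pool's entire power.

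Summing the gains from unilateral deviations is a classical device. It goes back to Nikaid\^o and Isoda \cite{NI} and underlies Roughgarden's smoothness arguments \cite{Roughgarden}. What we add are the estimates that make it work for DPBW games.

\section{Model}\label{sec:model}

In this section, we recall the DPBW game of \cite{CLSSZ}. The players are the managers of $n\ge2$ pools. Pool $i$ has power $m_i>0$ and a fixed parameter $\alpha_i\in[0,1]$, and the total power is $m\ge\sum_i m_i$. A strategy of player $i$ is a vector $\bx_i=(x_{ij})_{j\ne i}$ of nonnegative numbers with sum at most $m_i$, where $x_{ij}$ is the power she sends into pool $j$. For a profile $\bx=(\bx_1,\dots,\bx_n)$, write
\[
x_i=\sum_{j\ne i}x_{ij},\qquad y_i=\sum_{j\ne i}x_{ji},\qquad X=\sum_i x_i=\sum_i y_i
\]
for the power leaving pool $i$, the power entering it, and the total power wasted.

The reward of pool $i$ is a direct reward from mining plus the payments collected by its infiltrators:
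\begin{equation}\label{eq:reward}
r_i(\bx)=\frac{m_i-x_i}{m-X}+\sum_{j\ne i}\frac{\alpha_jx_{ij}}{m_j+y_j}\,r_j(\bx).
\end{equation}
If $X=m$, nobody mines and the direct rewards are taken to be $0$. For each $j$, the coefficients of $r_j$ on the right-hand sides add up to $\alpha_jy_j/(m_j+y_j)<1$, so the system has a unique solution, and it is nonnegative. The utility of player $i$ is what remains after she pays the infiltrators in her own pool:
\begin{equation}\label{eq:utility}
U_i(\bx)=\Bigl(1-\alpha_i+\frac{\alpha_im_i}{m_i+y_i}\Bigr)r_i(\bx)
=\Bigl(1-\frac{\alpha_iy_i}{m_i+y_i}\Bigr)r_i(\bx).
\end{equation}
A profile is a \emph{Nash equilibrium} if no player can raise her utility by changing only her own strategy. The profile $\bx=\bzero$ is called \emph{no-pool-attacks}.

\section{The Uniqueness of Nash Equilibrium for Two Pools}\label{sec:two}

In this section, we prove the main theorem of \cite{CLSSZ} with no restriction on the sizes of the pools.

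\begin{theorem}\label{thm:two}
In a DPBW game with two pools, suppose that $\alpha_1\le1-m_2/m$ and $\alpha_2\le1-m_1/m$. Then no-pool-attacks is a Nash equilibrium, and there is no other.
\end{theorem}

\subsection{Notations and Proof Ideas of Theorem~\ref{thm:two}}

This subsection applies to any $n$. Utilities depend only on ratios of powers, so in all proofs we take $m=1$. Let $t=1-\sum_i m_i\ge0$ be the power outside the pools, and let
\[
H_i(\bx)=U_i(\bzero,\bx_{-i})
\]
be the utility of player $i$ if she stops attacking while the others keep their strategies. This quantity is easy to compute, because the sum in \eqref{eq:reward} vanishes for her.

The total utility is also easy to compute. The amount subtracted from $r_j$ in \eqref{eq:utility} is exactly what the other pools receive from pool $j$ in \eqref{eq:reward}. So the payments between pools cancel and only the direct rewards remain:
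\begin{equation}\label{eq:total}
\sum_i U_i(\bx)=\frac{1-t-X}{1-X}=1-\frac{t}{1-X}\le 1-t-tX.
\end{equation}
(If $X=1$, then $t=0$ and all utilities are $0$, so the final bound still holds.) We will show that $\sum_iH_i(\bx)$ exceeds this bound whenever $\bx\ne\bzero$.

\subsection{Proof of Theorem~\ref{thm:two}}

Let $\{i,j\}=\{1,2\}$, so that $y_i=x_j$. If $x_j=0$, then $H_i(\bx)=m_i$. If $x_j>0$, then
\begin{align*}
H_i(\bx)&=\frac{m_i}{1-x_j}\Bigl(1-\frac{\alpha_ix_j}{m_i+x_j}\Bigr)\\
&>m_i(1+x_j)-\alpha_ix_j\cdot\frac{m_i+m_ix_j}{m_i+x_j}
&&\text{since }\tfrac1{1-x_j}>1+x_j\\
&\ge m_i(1+x_j)-\alpha_ix_j &&\text{since }m_i\le1\\
&\ge m_i-tx_j &&\text{since }\alpha_i\le1-m_j=m_i+t.
\end{align*}
Adding the bounds for the two players and using \eqref{eq:total}, we get, for every $\bx\ne\bzero$,
\begin{equation}\label{eq:key}
H_1(\bx)+H_2(\bx)>1-t-tX\ge U_1(\bx)+U_2(\bx).
\end{equation}
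Thus some player has $H_i(\bx)>U_i(\bx)$, and $\bx$ is not a Nash equilibrium.

If $\bx$ arises from $\bzero$ by a deviation of player $i$ alone, then $H_j(\bx)=U_j(\bx)$, and \eqref{eq:key} gives $U_i(\bx)<H_i(\bx)=U_i(\bzero)$. Thus $\bzero$ is a Nash equilibrium. \qed

\section{The Uniqueness of Nash Equilibrium for Any Number of Pools}

In this section, we extend the argument to $n$ pools and show that the condition on the deductions is exact.

\begin{theorem}\label{thm:many}
Consider a DPBW game with $n\ge2$ pools. If
\begin{equation}\label{eq:cond}
\alpha_j\le1-\frac{m_i}{m}\qquad\text{for all }i\ne j,
\end{equation}
then no-pool-attacks is the unique Nash equilibrium. If \eqref{eq:cond} fails, then no-pool-attacks is not a Nash equilibrium.
\end{theorem}

We first establish the analogue of \eqref{eq:key}.

\begin{lemma}\label{lem:key}
If \eqref{eq:cond} holds, then $\sum_iH_i(\bx)>\sum_iU_i(\bx)$ for every $\bx\ne\bzero$.
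\end{lemma}

\begin{proof}
Let $z_i=X-x_i$ be the power wasted by the players other than $i$, so that $y_i\le z_i\le 1-m_i<1$. Put
\[
L_i=(1+z_i)\,\frac{m_iy_i}{m_i+y_i}\ge0.
\]
As in the two-pool case,
\[
H_i(\bx)=\frac{m_i}{1-z_i}\Bigl(1-\frac{\alpha_iy_i}{m_i+y_i}\Bigr)\ge m_i(1+z_i)-\alpha_iL_i.
\]
The inequality is strict when $z_i>0$, and this happens for some $i$ because $\bx\ne\bzero$. Summing over $i$,
\begin{equation}\label{eq:sumH}
\sum_iH_i(\bx)>(1-t)(1+X)-\sum_im_ix_i-\sum_i\alpha_iL_i.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sum_i\alpha_iL_i\le X-\sum_im_ix_i.
\end{equation}
Given the claim, the right-hand side of \eqref{eq:sumH} is at least $(1-t)(1+X)-X=1-t-tX$, and the lemma follows from \eqref{eq:total}.

To prove \eqref{eq:claim} we need two bounds. First, $L_i\le z_i$, because $y_i\le z_i$ and $m_i\le1$ give $m_iy_i+m_iy_iz_i\le(m_i+y_i)z_i$. Second, since $z_i\le X$ and $\sum_i(m_i+y_i)\le1+X$, the Cauchy--Schwarz inequality gives
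\[
\sum_iL_i\le(1+X)\sum_i\Bigl(y_i-\frac{y_i^2}{m_i+y_i}\Bigr)
\le(1+X)\Bigl(X-\frac{X^2}{1+X}\Bigr)=X.
\]
Now number the pools so that $m_1\ge m_2\ge\dots\ge m_n$. By \eqref{eq:cond}, we have $\alpha_1\le1-m_2$, and $\alpha_i\le1-m_1$ for $i\ge2$. Therefore
\begin{align*}
\sum_i\alpha_iL_i&\le(1-m_1)\sum_iL_i+(m_1-m_2)L_1\\
&\le(1-m_1)X+(m_1-m_2)(X-x_1)\\
&=X-m_1x_1-m_2\sum_{i\ge2}x_i\;\le\;X-\sum_im_ix_i.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Suppose that \eqref{eq:cond} holds. By Lemma~\ref{lem:key}, at every $\bx\ne\bzero$ some player gains by ceasing to attack, so $\bx$ is not an equilibrium. If only player $i$ attacks in $\bx$, then $H_j(\bx)=U_j(\bx)$ for all $j\ne i$, and the lemma gives $U_i(\bx)<H_i(\bx)=U_i(\bzero)$. So $\bzero$ is an equilibrium.

The converse is the usual single-attacker calculation (compare \cite{CLSSZ,Kwon}). Suppose that $\alpha_j>1-m_i$ for some $i\ne j$. Starting from $\bzero$, let player $i$ send power $\varepsilon$ into pool $j$. Her utility changes by
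\[
\frac{m_i-\varepsilon}{1-\varepsilon}+\frac{\alpha_j\varepsilon}{m_j+\varepsilon}\cdot\frac{m_j}{1-\varepsilon}-m_i
=\frac{\varepsilon}{1-\varepsilon}\Bigl(\frac{\alpha_jm_j}{m_j+\varepsilon}-(1-m_i)\Bigr),
\]
which is positive for small $\varepsilon>0$.
\end{proof}

\paragraph{Remark.}
Under \eqref{eq:cond}, randomization creates no further equilibria, for the same reason as in \cite{Roughgarden}. Utilities lie in $[0,1]$, and a mixed, correlated or coarse correlated equilibrium satisfies $\mathbb{E}[U_i(\bx)]\ge\mathbb{E}[H_i(\bx)]$ for every $i$. The quantity $\sum_i(H_i(\bx)-U_i(\bx))$ is zero at $\bzero$ and, by Lemma~\ref{lem:key}, positive elsewhere. Hence $\bx=\bzero$ with probability one.

\section{Conclusion and Future Directions}

We have derived the two-pool theorem of Chen et al.\ from one comparison, between the pools' total utility and the sum of the utilities they can obtain by ceasing to attack. The same comparison shows that, for any number of pools, no-pool-attacks is the only equilibrium of a DPBW game whenever it is an equilibrium at all.

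Our argument does not describe the equilibria when \eqref{eq:cond} fails. It would be interesting to bound the power wasted in equilibrium when the deductions fall slightly short. For three or more pools with no deductions, Wang and Chen \cite{WC} conjecture that the pure equilibrium is unique, and our results do not address that case.

\end{document}
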